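\documentclass[reqno, 10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand\eps{\varepsilon}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\RR{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\renewcommand\Pr{{\mathbb P}}
\newcommand\QQ{{\mathbb Q}}
\newcommand\Ent{\operatorname{Ent}}
\newcommand\floor[1]{\lfloor #1 \rfloor}
\newcommand\norm[1]{\|#1\|}
\newcommand\cA{{\mathcal A}}
\newcommand\cB{{\mathcal B}}
\newcommand\cD{{\mathcal D}}
\newcommand\cF{{\mathcal F}}
\newcommand\cG{{\mathcal G}}
\newcommand\cW{{\mathcal W}}
\newcommand\oPhi{{\overline\Phi}}
\newcommand\oZ{{\overline Z}}
\newcommand\oM{{\overline M}}
\newcommand\tZ{{\tilde Z}}
\newcommand\dd{\,\mathrm{d}}

\begin{document}
\title{On the optimal error in Wormald's differential equation method}
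\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst case of the differential equation method for $a$~variables with bounded one-step changes
and $L$-Lipschitz drift (in the maximum norm), tracked for $Tn$~steps with $L$ and~$T$ fixed.
For fixed~$a$ we determine the largest possible probability of an error of size~$z\sqrt n$ up to a factor~$4+o(1)$,
as first~$n \to \infty$ and then~$z \to \infty$.
It is a Gaussian tail multiplied not by the union bound factor~$a$, but by~$ae^{hLT}$, where~$he^{h+1}=a-1$.
We also determine, up to a factor~$1+o(1)$, the smallest error that can be guaranteed with failure probability~$p \le 1/2$
whenever~$1 \ll \log(a/p) \ll n$.
\end{abstract}

\section{Introduction}
The differential equation method shows that the variables of a random process stay close to the solution of an associated system of differential equations.
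It goes back to Kurtz~\cite{Kurtz}, and the general theorems of Wormald~\cite{W95,W99} made it a standard tool in combinatorics and computer science.
Warnke~\cite{Warnke} gave a short proof of a non-asymptotic version, which lowered the approximation error after order~$n$ steps from roughly~$n^{2/3}$ to roughly~$n^{1/2}$.
Related explicit bounds are due to Darling and Norris~\cite{DN} for Markov chains,
and to Bennett and MacRury~\cite{BM}, who also treat one-sided hypotheses.
The bounds in~\cite{Warnke,BM} pay for tracking $a$~variables with a factor~$2a$ in the failure probability.

A simple random walk shows that the exponent~$1/2$ cannot be lowered.
Here we ask for the best conclusion that Warnke's hypotheses allow, including the dependence on the number of variables, the Lipschitz constant and the failure probability.
Our answer consists of new upper bounds and of processes that match them.
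The rest of this section describes the results and the mechanism behind them.
Section~\ref{sec:main} contains the statements and proofs, and Section~\ref{sec:final} lists what remains open.

\subsection{Flavour of the results}
Suppose that $a$~variables change by at most one in each of $Tn$~steps,
and that their expected changes are given by functions that are $L$-Lipschitz in the maximum norm.
Ignoring errors in the initial values and the trends, \cite[Theorem~2]{Warnke} says that the approximation error
reaches~$6e^{LT}\sqrt{T} \cdot z\sqrt n$ with probability at most~$2ae^{-z^2/2}$.
Since a perturbation at time~$t$ is amplified by at most~$\omega(t):=e^{L(T-t)}$, one expects a smaller constant. Define
\begin{equation}\label{eq:constants}
\nu := \Bigl(\int_0^T \omega(t)^2 \dd t\Bigr)^{1/2} = \sqrt{\frac{e^{2LT}-1}{2L}}
\qquad\text{and}\qquad
\kappa := \int_0^T \frac{\omega(t)}{2\sqrt t} \dd t .
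\end{equation}
Then~$\nu < \kappa \le e^{LT}\min\{\sqrt T,\sqrt{\pi/(4L)}\}$, and~$\kappa/\nu \to \sqrt{\pi/2}$ as~$LT \to \infty$.
For a linear system, the final error of each variable is a weighted sum of martingale differences,
so the Azuma--Hoeffding inequality shows that one of these errors reaches~$\nu z\sqrt n$ with probability at most~$2ae^{-z^2/2}$.
It is tempting to guess that this is the optimal form of the method in general. The guess is false, and for fixed~$L,T>0$ we prove the following.
\begin{itemize}
\itemsep 0.125em
\item The constant~$\nu$ can be achieved, but the factor~$a$ then becomes roughly~$a^{1+LT}$, and no smaller power of~$a$ suffices.
For fixed~$a$, far in the Gaussian tail, we find the correct factor up to an absolute constant (Theorem~\ref{thm:fixed}).
\item The factor~$2a$ can be kept, but the best constant is then~$\kappa$ (Corollary~\ref{cor:pairs}).
\item These are the two ends of a trade-off between~$a$ and the failure probability~$p$,
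which we determine asymptotically for~$p \le 1/2$ and~$1 \ll \log(a/p) \ll n$ (Theorem~\ref{thm:general}).
\end{itemize}
The constant~$\nu$ itself is familiar. The closest result that we know is due to Liu, Jafarpour and Chen~\cite[Theorem~2]{LJC},
who use a discounted exponential supermartingale to confine nonlinear diffusions to Euclidean tubes of radius of order~$\nu\sqrt{a+\log(1/p)}$.
Their hypotheses are Euclidean, whereas the effects above come from the maximum norm used in~\cite{Warnke}.

\subsection{Motivation: why a union bound is not enough}\label{sec:motivation}
Our examples all use the system~$x_k'=L\max_j x_j$, in which every variable profits from the one that is currently ahead.
A union bound over exponential moments corresponds to the potential~$\Psi(t)=\sum_k e^{\theta\omega(t)x_k(t)}$ with~$\theta>0$.
For one variable~$\Psi$ is constant along solutions, but in general
\begin{equation}\label{eq:toy}
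\frac{\Psi'(t)}{\Psi(t)} = L \cdot \frac{\sum_k u_ke^{-u_k}}{\sum_k e^{-u_k}}, \qquad\text{where } u_k := \theta\omega(t)\bigl(\max_j x_j(t)-x_k(t)\bigr).
\end{equation}
Throughout, $h=h(a) \ge 0$ denotes the solution of
\[
he^{h+1}=a-1 .
\]
Thus~$h(1)=0$, $h(2) \approx 0.278$, $e^h \le a$, and~$e^h \sim a/(e\log a)$ as~$a \to \infty$.
The next lemma is an elementary Lambert function calculation of a kind known from logit pricing, cf.~\cite{AR}; we prove it in Appendix~\ref{sec:apx}.
\begin{lemma}\label{lem:soft}
If~$u_1, \ldots, u_a \ge 0$ and one of them is zero, then~$\sum_k u_ke^{-u_k} \le h\sum_k e^{-u_k}$.
Equality holds when the other~$a-1$ numbers all equal~$1+h$.
\end{lemma}
So~$\Psi$ grows by a factor of at most~$e^{hLT}$, and it grows fastest when one variable leads all others by~$(1+h)/(\theta\omega(t))$.
A deterministic solution cannot maintain this lead, since its gaps are constant while~$\omega$ decreases.
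We shall see that a random process can restore the lead again and again, using only a small fraction of its steps.

\section{Optimal error bounds}\label{sec:main}
We use the hypotheses of~\cite[Theorem~2]{Warnke}, with~$T$ denoting the length of the time interval on which the variables are tracked.
Write~$\norm{\cdot}$ for the maximum norm.
Let~$a,n \ge 1$ be integers, let~$L,T,\beta>0$, $\delta,\lambda \ge 0$ and~$R \ge 1$, and put~$m:=\floor{Tn}$.
Let~$F_1, \ldots, F_a$ be functions on a domain~$\cD \subseteq \RR^{a+1}$ that are $L$-Lipschitz with respect to~$\norm{\cdot}$ and satisfy~$|F_k| \le R$,
and let~$y=(y_k)_{1 \le k \le a}$ solve~$y_k'(t)=F_k(t,y(t))$ on~$[0,T]$.
Suppose that the random vectors~$Y(i) \in \RR^a$ are adapted to a filtration~$(\cF_i)_{i \ge 0}$, and that
\begin{enumerate}
\itemsep 0.125em
\item[(i)] $\bigl|\E(Y_k(i+1)-Y_k(i) \mid \cF_i)-F_k(i/n,Y(i)/n)\bigr| \le \delta$,
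\item[(ii)] $|Y_k(i+1)-Y_k(i)| \le \beta$,
\item[(iii)] $\norm{Y(0)-ny(0)} \le \lambda n$,
\end{enumerate}
where (i) and~(ii) are required for all~$k$ whenever~$(i/n,Y(i)/n) \in \cD$. Set
\[
X(i):=Y(i)-ny(i/n), \qquad X^*:=\max_{0 \le i \le m}\norm{X(i)}, \qquad D:=\lambda ne^{LT}+(\delta n+LR)\frac{e^{LT}-1}{L} .
\]
Here~$D$ accounts for the deterministic part of the error.
To stay away from the boundary, we call~$x>0$ \emph{admissible} if~$(t,\tilde y) \in \cD$ whenever~$t \in [0,T]$ and~$\norm{\tilde y-y(t)}<x/n$.

\begin{theorem}[Two upper bounds]\label{thm:upper}
Under these assumptions, each of the following holds for all~$z>0$ for which its threshold is admissible:
\begin{align}
\label{eq:nu}
\Pr\bigl(X^* \ge D+\nu\beta z\sqrt n\bigr) &\le 2ae^{hLT}e^{-z^2/2},\\
\label{eq:kappa}
\Pr\bigl(X^* \ge D+\kappa\beta z\sqrt n\bigr) &\le 2ae^{-z^2/2}.
\end{align}
\end{theorem}

To discuss optimality, call a system \emph{exact} if it satisfies the assumptions with~$\delta=\lambda=0$, $\beta=R=1$ and~$\cD=\RR^{a+1}$.
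Then~$D=e^{LT}-1$, and every~$x>0$ is admissible. For given~$L$ and~$T$, define
\[
P_n(a,x):=\sup \Pr(X^* \ge x) \qquad\text{and}\qquad x_n(a,p):=\inf\{x>0 : P_n(a,x) \le p\},
\]
where the supremum is over all exact systems with $a$~variables.
Let~$\phi$ be the standard normal density, and let~$\oPhi(z):=\int_z^\infty\phi$.

\begin{theorem}[Optimal failure probability]\label{thm:fixed}
Fix~$a \ge 1$ and~$L,T,\eps>0$. If~$z$ is sufficiently large, and~$n$ is sufficiently large in terms of~$z$, then
\[
(1-\eps) \cdot ae^{hLT}\,\oPhi(z) \;\le\; P_n\bigl(a,\nu z\sqrt n\bigr) \;\le\; (4+\eps) \cdot ae^{hLT}\,\oPhi(z).
\]
\end{theorem}

We next allow~$a$ to grow. Let~$\mu$ be the measure on~$[0,T]$ with density~$L\omega$ and an additional unit atom at~$T$, so that~$\mu([t,T])=\omega(t)$.
Let~$\cW(q)$ be the set of measurable~$w:[0,T] \to [0,\infty)$ with~$\int_0^T w \le q$. For~$\ell,q \ge 0$ define
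\begin{equation}\label{eq:G}
G(\ell,q):=\sup_{w \in \cW(q)}\int G_{w,\ell}(s) \dd\mu(s),
\qquad\text{where}\quad G_{w,\ell}(s):=\sup_{v \in \cW(\ell)}\int_0^s\sqrt{w(t)+v(t)} \dd t .
\end{equation}
Informally, $w$~describes how an unlikely event is spread over time, and it is chosen once.
The function~$v$ describes the luckiest of the variables, and it is chosen afresh for each time~$s$.

\begin{theorem}[Optimal approximation error]\label{thm:general}
{\upshape(a)} Under the assumptions of Theorem~\ref{thm:upper}, we have~$\Pr(X^* \ge x)<p$
for all~$p \in (0,1]$ and all admissible~$x>D+\beta\sqrt{2n}\,G\bigl(\log(2a),\log(1/p)\bigr)$.

{\upshape(b)} Fix~$L,T>0$. If~$a=a(n) \ge 1$ and~$p=p(n) \in (0,1/2]$ satisfy~$\log(a/p) \to \infty$ and~$\log(a/p)=o(n)$, then
\[
x_n(a,p)=(1+o(1))\sqrt{2n}\;G\bigl(\log a,\log(1/p)\bigr).
\]
\end{theorem}

The following properties of~$G$ are checked in Appendix~\ref{sec:apx}.
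\begin{lemma}\label{lem:G}
The function~$G$ is non-decreasing in both arguments, homogeneous of degree~$1/2$, and satisfies~$G(\ell+\ell',q+q') \le G(\ell,q)+\kappa\sqrt{\ell'+q'}$;
in particular it is continuous. Moreover~$G(\ell,0)=\kappa\sqrt\ell$ and~$G(0,q)=\nu\sqrt q$,
and~$G(\ell,1) \ge \nu+(1+LT-o(1))\nu\ell/2$ as~$\ell \to 0$.
\end{lemma}

Call a pair~$(c,\alpha)$ of positive numbers \emph{valid} if there is~$C>0$
such that~$P_n(a,C+cz\sqrt n) \le Ca^{\alpha}e^{-z^2/2}$ for all~$a,n \ge 1$ and~$z>0$.
By Theorem~\ref{thm:upper} the pairs~$(\nu,1+LT)$ and~$(\kappa,1)$ are valid.
\begin{corollary}\label{cor:pairs}
Fix~$L,T>0$. A pair~$(c,\alpha)$ is valid if and only if~$G(\ell,q) \le c\sqrt{\alpha\ell+q}$ for all~$\ell,q \ge 0$.
In particular, every valid pair has~$c \ge \nu$; if~$c=\nu$ then~$\alpha \ge 1+LT$; and if~$\alpha \le 1$ then~$c \ge \kappa$.
\end{corollary}
\begin{proof}
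For necessity, apply Theorem~\ref{thm:general}(b) with~$a=\lceil n^\ell\rceil$ and~$p=n^{-q}$, where~$\ell,q>0$, and use homogeneity and continuity of~$G$.
For sufficiency, suppose that~$p:=\Pr(X^* \ge D+cz\sqrt n)>0$ for some exact system.
Then Theorem~\ref{thm:general}(a) gives~$z^2/2 \le \alpha\log(2a)+\log(1/p)$, as required.
The final assertions follow from Lemma~\ref{lem:G}, by considering~$G(0,1)$, then~$G(\ell,1)$ with~$\ell \to 0$, and then~$G(1,0)$.
\end{proof}

\begin{remark}
All our examples have~$y \equiv 0$ and use the same functions~$F_k$, which for given~$a$ do not depend on~$n$.
They can be restricted to bounded domains such as~$(-\eps,T+\eps) \times (-1,1)^a$, as required in~\cite{Warnke}, and rescaled to any~$\beta$.
\end{remark}

\subsection{Proofs of the upper bounds}\label{sec:upper}
Fix an admissible threshold~$x$, and freeze the process~$X$ at the first step where~$\norm{X(i)} \ge x$.
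The event~$\{X^* \ge x\}$ is unaffected, and now equals~$\{\norm{X(m)} \ge x\}$.
Since~$|y_k'| \le R$ and~$R \ge 1$, the difference~$n[y_k(\frac{i+1}{n})-y_k(\frac in)]$ is within~$LR/n$ of~$F_k(\frac in,y(\frac in))$.
Writing~$\delta':=\delta+LR/n$, for~$0 \le i<m$ we therefore have
\begin{equation}\label{eq:step}
X(i+1)=X(i)+d(i)+\xi(i), \qquad \norm{d(i)} \le \tfrac Ln\norm{X(i)}+\delta',
\end{equation}
where~$d(i)$ is $\cF_i$-measurable and~$\E(\xi(i) \mid \cF_i)=0$. By~(ii) and Hoeffding's lemma,
\begin{equation}\label{eq:noise}
|\xi_k(i)| \le 2\beta, \qquad \E(\xi_k(i)^2 \mid \cF_i) \le \beta^2, \qquad \E(e^{\theta\xi_k(i)} \mid \cF_i) \le e^{\theta^2\beta^2/2} \quad\text{for } \theta \in \RR.
\end{equation}
Let~$M(j):=\sum_{i<j}\xi(i)$. The function~$f(t):=\norm{X(\floor{tn})}$ satisfies~$f(t) \le g(t)+L\int_0^tf$
with~$g(t):=\lambda n+\delta'nt+\norm{M(\floor{tn})}$.
Gronwall's inequality gives~$f(T) \le g(T)+\int_0^TL\omega g=\int g \dd\mu$, that is,
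\begin{equation}\label{eq:gronwall}
\norm{X(m)} \le D+B, \qquad\text{where } B:=\int\norm{M(\floor{sn})} \dd\mu(s).
\end{equation}

\subsubsection{The two explicit bounds}
For~\eqref{eq:nu} we combine Lemma~\ref{lem:soft} with a discounted form of the hyperbolic cosine potential, familiar from balancing games~\cite{Spencer}.
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let~$s_1, \ldots, s_a \ge 0$ have maximum~$s_*$, and put~$u_k:=s_*-s_k$. By Lemma~\ref{lem:soft},
\[
\sum_k(u_k\sinh s_k-h\cosh s_k) \le \tfrac12e^{s_*}\sum_k(u_k-h)e^{-u_k} \le 0 .
\]
For~$t \ge 0$ the numbers~$s_k(t):=e^{-t}s_k+(1-e^{-t})s_*$ also have maximum~$s_*$, and~$s_k'(t)=s_*-s_k(t)$.
Applying the last inequality to them and integrating, we obtain
\begin{equation}\label{eq:flow}
\sum_k\cosh s_k(t) \le e^{ht}\sum_k\cosh s_k .
\end{equation}
Given~$\theta>0$, set~$\theta_i:=\theta\omega(i/n)$ and~$\Psi_i:=\sum_k\cosh(\theta_iX_k(i))$.
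Take~$s_k:=\theta_i|X_k(i)|$. From~\eqref{eq:step} and~$te^{-t} \le 1-e^{-t}$
we get~$\theta_{i+1}|X_k(i)+d_k(i)| \le s_k(L/n)+\theta_{i+1}\delta'$.
As~$\cosh(u+v) \le e^v\cosh u$ for~$v \ge 0$, inequalities~\eqref{eq:noise} and~\eqref{eq:flow} yield
\[
\E(\Psi_{i+1} \mid \cF_i) \le \exp\bigl(hL/n+\theta_{i+1}\delta'+\theta_{i+1}^2\beta^2/2\bigr)\Psi_i .
\]
Also~$\Psi_0 \le a\exp(\theta\lambda ne^{LT})$ and~$\Psi_i \ge \frac12\exp(\theta_i\norm{X(i)})$.
Let~$0<t \le T$, $u>0$ and~$\nu_t^2:=\int_0^t\omega^2$.
We apply the maximal inequality for non-negative supermartingales, and bound the resulting sums by integrals using that~$\omega$ decreases.
With~$\theta:=u/(\beta^2\nu_t^2n)$ this gives
\begin{equation}\label{eq:weighted}
\Pr\Bigl(\max_{i \le tn}\omega(\tfrac in)\norm{X(i)} \ge D+u\Bigr)
\le 2ae^{hLT-\theta u+\theta^2\beta^2\nu_t^2n/2}=2ae^{hLT}e^{-u^2/(2\beta^2\nu_t^2n)} .
\end{equation}
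Since~$\omega \ge 1$, the case~$t=T$ proves~\eqref{eq:nu}.

For~\eqref{eq:kappa}, note that~$\int\sqrt s \dd\mu(s)=\kappa$ by Fubini's theorem. Jensen's inequality and~\eqref{eq:noise} give
\[
\E e^{\theta B/\kappa} \le \int\E\exp\bigl(\theta\norm{M(\floor{sn})}/\sqrt s\bigr)\frac{\sqrt s}{\kappa} \dd\mu(s) \le 2ae^{\theta^2\beta^2n/2}.
\]
Now use~\eqref{eq:gronwall} and Markov's inequality with~$\theta:=z/(\beta\sqrt n)$.
\end{proof}

\subsubsection{Recovering the Gaussian tail}
The right-hand side of~\eqref{eq:nu} exceeds the bound of Theorem~\ref{thm:fixed} by a factor of order~$z$.
For a single martingale it is known that such a factor can be removed, see~\cite{Pinelis}.
We remove it by replacing the hyperbolic cosine with a solution of the heat equation.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Let~$0<\eps<T$ and~$c:=\nu z$, and consider an exact system frozen at level~$c\sqrt n$.
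For~$v_0 \in (0,1)$ put~$v(t):=v_0+\int_t^T\omega^2$ and
\[
U(t,s):=\oPhi\Bigl(\frac{c-s}{\sqrt{v(t)}}\Bigr)+\oPhi\Bigl(\frac{c+s}{\sqrt{v(t)}}\Bigr).
\]
Primes denote derivatives in~$s$. All partial derivatives of~$U$ are bounded on~$[0,T] \times \RR$, and~$\partial_tU+\frac12\omega^2U''=0$.
As a function of~$s$, it is even, convex on~$[-c,c]$, and at least~$1/2$ for~$|s| \ge c$.

We first need an analogue of Lemma~\ref{lem:soft}. If~$s_1, \ldots, s_a \in [0,c]$ have maximum~$s_*$, then
\begin{equation}\label{eq:claim}
\sum_k(s_*-s_k)U'(t,s_k) \le h'\sum_kU(t,s_k)
\end{equation}
holds with~$h'=a$, since by convexity each term on the left is at most~$U(t,s_*)$.
We claim that it holds with~$h'=h+\eps$ if~$s_* \le c-C$, where~$C=C(a,L,T,\eps)$ does not depend on~$z$ or~$v_0$.
To see this, let~$r_k:=(c-s_k)/\sqrt{v(t)}$, so that~$r_*:=\min_kr_k \ge C/\sqrt{\nu^2+1}$ is large.
Put~$u_k:=(r_k^2-r_*^2)/2$ and~$A:=r_*^{-1}\phi(r_*)\sum_ke^{-u_k}$.
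Since~$r_k-r_* \le u_k/r_*$ and~$\phi(r_k)=e^{-u_k}\phi(r_*)$, Lemma~\ref{lem:soft} bounds the left side of~\eqref{eq:claim} by~$\sum_k(r_k-r_*)\phi(r_k) \le hA$.
On the other hand, $\oPhi(r) \ge (1-r^{-2})\phi(r)/r$ and~$r_*/r_k \ge 1-u_k/r_*^2$, so Lemma~\ref{lem:soft} also gives
\[
\sum_kU(t,s_k) \ge \sum_k\oPhi(r_k) \ge (1-r_*^{-2})(1-hr_*^{-2})A .
\]
The claim follows by taking~$C$ large.

Now let~$S(i):=\omega(i/n)X(i)/\sqrt n$ and~$W_i:=\sum_kU(i/n,S_k(i))$.
In the rest of this proof the error terms may depend on~$z$ and~$v_0$, but they are uniform over exact systems.
Suppose that~$s_*:=\norm{S(i)}<c$, and put~$s_k:=|S_k(i)|$ and~$\Delta_k:=S_k(i+1)-S_k(i)$.
By~\eqref{eq:step} and~\eqref{eq:noise} we have~$\Delta_k=O(n^{-1/2})$ and
\[
\bigl|\E(\Delta_k \mid \cF_i)+\tfrac LnS_k(i)\bigr| \le \tfrac Lns_*+O(n^{-3/2}),
\qquad \E(\Delta_k^2 \mid \cF_i) \le \tfrac1n\omega(\tfrac in)^2+O(n^{-2}).
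\]
In the Taylor expansion of~$U$, the terms involving~$\partial_tU$ and~$U'' \ge 0$ thus contribute at most~$O(n^{-2})$ in total.
As~$U'$ is odd and non-negative on~$[0,c]$, it follows that
\begin{equation}\label{eq:taylor}
\E(W_{i+1} \mid \cF_i) \le W_i+\frac Ln\sum_k(s_*-s_k)U'(\tfrac in,s_k)+O(n^{-3/2}).
\end{equation}
Say that there is an \emph{early exit} at step~$i$ if~$i \le (T-\eps)n$ and~$\norm{S(i)} \ge c-C$.
Let~$\tau$ be the first step at which there is an early exit, or~$\norm{S(i)} \ge c$, or~$i=m$.
Iterating~\eqref{eq:taylor}, with~$h'=h+\eps$ in~\eqref{eq:claim} for~$i \le (T-\eps)n$ and~$h'=a$ afterwards, we obtain
\[
\E W_\tau \le e^{(h+\eps)LT+aL\eps} \cdot 2a\,\oPhi\bigl(\nu z/\sqrt{\nu^2+v_0}\bigr)+o(1).
\]
If~$X^* \ge c\sqrt n$, then either~$W_\tau \ge 1/2$ or there is an early exit.
For large~$z$, by~\eqref{eq:weighted} the latter has probability at most~$2ae^{hLT}\exp\bigl(-(\nu z-C)^2/(2\nu_{T-\eps}^2)\bigr)+o(1)$,
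which is at most~$\eps\oPhi(z)+o(1)$ because~$\nu_{T-\eps}<\nu$.
Applying Markov's inequality, and letting~$n \to \infty$ and then~$v_0 \to 0$, for large~$z$ we conclude that
\[
\limsup_{n \to \infty}P_n(a,\nu z\sqrt n) \le \bigl(4ae^{(h+\eps)LT+aL\eps}+\eps\bigr)\oPhi(z).
\]
Since~$\eps$ can be taken arbitrarily small, this suffices.
\end{proof}

\subsubsection{The trade-off}
We condition on failure, and record how much entropy this costs in each step.
The argument is in the spirit of Marton's transportation method~\cite{Marton}.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Suppose that~$\cB:=\{X^* \ge x\}$ has probability at least~$p$.
By~\eqref{eq:gronwall} we have~$x \le D+\E(B \mid \cB)$, so it suffices to show that~$\E(B \mid \cB) \le \beta\sqrt{2n}\,G(\log(2a),\log(1/p))$.
We may assume that~$m \ge 1$. Since we shall only use~\eqref{eq:noise}, we may also replace~$\cF_0$ by the trivial $\sigma$-field.

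For~$\cA \in \cF_m$ let~$\pi_i:=\Pr(\cA \mid \cF_i)$ and~$\Ent_i(\cA):=\E[\pi_{i+1}\log(\pi_{i+1}/\pi_i)] \ge 0$, where the integrand is zero if~$\pi_{i+1}=0$.
These terms telescope to~$\sum_{i<m}\Ent_i(\cA)=\Pr(\cA)\log(1/\Pr(\cA))$.
Jensen's inequality for the conditional density~$\pi_{i+1}/\pi_i$ shows that, for all real~$\theta$,
\[
\E\bigl[\pi_{i+1}\bigl(\theta\xi_k(i)-\log(\pi_{i+1}/\pi_i)\bigr) \bigm| \cF_i\bigr] \le \pi_i\log\E(e^{\theta\xi_k(i)} \mid \cF_i) \le \pi_i\theta^2\beta^2/2 .
\]
Taking expectations and optimizing over~$\theta$, we get
\begin{equation}\label{eq:transport}
\bigl|\E[\mathbf 1_{\cA}\,\xi_k(i)]\bigr| \le \beta\sqrt{2\Pr(\cA)\Ent_i(\cA)} .
\end{equation}

Put~$w_i:=\Ent_i(\cB)/\Pr(\cB)$, so that~$\sum_{i<m}w_i \le \log(1/p)$.
Given~$s \in [0,T]$, partition~$\cB$ into at most~$2a$ events~$\cA_j$,
according to the first coordinate of~$M(\floor{sn})$ of largest absolute value and its sign.
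Define~$v_i$ by~$w_i+v_i=\sum_j\Ent_i(\cA_j)/\Pr(\cB)$. The log-sum inequality gives~$v_i \ge 0$, and telescoping gives
\[
\sum_{i<m}v_i=\sum_j\Pr(\cA_j \mid \cB)\log\frac1{\Pr(\cA_j \mid \cB)} \le \log(2a).
\]
Let~$w$ and~$v$ take the values~$nw_i$ and~$nv_i$ on~$[\frac in,\frac{i+1}n)$ for~$i<m$, and vanish elsewhere.
Applying~\eqref{eq:transport} to each~$\cA_j$, and then the Cauchy--Schwarz inequality in~$j$, we find that
\[
\E\bigl(\norm{M(\floor{sn})} \bigm| \cB\bigr) \le \beta\sum_{i<\floor{sn}}\sqrt{2(w_i+v_i)}
\le \beta\sqrt{2n}\int_0^s\sqrt{w+v} \le \beta\sqrt{2n}\,G_{w,\log(2a)}(s).
\]
The function~$w \in \cW(\log(1/p))$ does not depend on~$s$, so integrating against~$\mu$ completes the proof.
\end{proof}

Together with Lemma~\ref{lem:G}, part~(a) gives the upper bound in Theorem~\ref{thm:general}(b):
there~$G(\log a,\log(1/p))$ tends to infinity, and replacing~$\log a$ by~$\log(2a)$ changes it by~$O(1)$.

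\subsection{Proofs of the lower bounds}\label{sec:lower}
Given martingale differences~$\xi(i) \in [-1,1]^a$ for~$0 \le i<m$, define~$Z(0):=0$ and
\begin{equation}\label{eq:Z}
Z_k(i+1):=Z_k(i)+\tfrac Ln\oZ(i)+\xi_k(i), \qquad\text{where } \oZ(i):=\max_kZ_k(i).
\end{equation}
From now on~$r:=1+L/n$. With~$M(j):=\sum_{i<j}\xi(i)$ and~$\oM(j):=\max_kM_k(j)$,
we have~$\oZ(j)=\oM(j)+\frac Ln\sum_{i<j}\oZ(i)$, and hence
\begin{equation}\label{eq:Zsolved}
\oZ(m)=\oM(m)+\frac Ln\sum_{i<m}r^{m-1-i}\,\oM(i).
\end{equation}
The next lemma leaves us only with the task of choosing the noise.
\begin{lemma}\label{lem:reduction}
If~$0<x<n/L$, then~$P_n(a,x) \ge \Pr\bigl(\oZ(m) \ge x/(1-Lx/n)\bigr)$.
\end{lemma}
\begin{proof}
Let every~$F_k(t,y_1, \ldots, y_a)$ be~$L\max_jy_j$ truncated to~$[-1,1]$, and take the solution~$y \equiv 0$.
Put~$b:=1-Lx/n$, $Y(0):=0$ and
\[
Y_k(i+1):=Y_k(i)+F_k(i/n,Y(i)/n)+b\,\xi_k(i)\mathbf 1_{\{\norm{Y(i)}<x\}},
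\]
with~$\xi(i):=0$ for~$i \ge m$. When the noise is present the drift is at most~$Lx/n$ in absolute value, so this is an exact system.
If~$X^*<x$, then~$Y(i)=bZ(i)$ for all~$i \le m$, and so~$\oZ(m)<x/b$.
\end{proof}

\subsubsection{Few variables: keeping the optimal lead}
In our first example all variables move together as long as the lead is at least the one suggested in Section~\ref{sec:motivation}.
Otherwise the leader moves against all the others.
The latter move is used by the optimal three-expert adversary of Gravin, Peres and Sivan~\cite{GPS}; here the point is to use it rarely, and at the right moments.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
For~$a=1$ take independent uniform signs, and use Lemma~\ref{lem:reduction} and the central limit theorem. So let~$a \ge 2$.
Fix~$\eps \in (0,1/2)$ and~$K \ge 1+h$ with~$ae^{-K} \le \eps$.
We take~$z$ large, and~$n$ large in terms of~$z$. Implicit constants depend only on~$a,L,T,\eps,K$, and~$o(1)$ refers to~$n \to \infty$.

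\emph{The process.}
Put~$\theta:=z/(\nu\sqrt n)$ and~$\theta_i:=\theta r^{m-i}$. Thus~$\theta \le \theta_i \le \theta_0 \le e^{LT}\theta$ and~$\sum_{i<m}\theta_{i+1}^2=z^2+o(1)$.
Define non-decreasing targets by
\[
g_i^*:=(1+h)/\theta_i \quad\text{for } i<(1-\eps)m, \qquad g_i^*:=K/\theta \quad\text{for } i \ge (1-\eps)m .
\]
The \emph{leader} is the first index~$k$ with~$Z_k(i)=\oZ(i)$, and its \emph{lead}~$g_i \ge 0$ is its distance to the largest of the other~$a-1$ values.
Let~$\eta_i,\zeta_i$ be independent uniform signs.
If~$g_i<g_i^*$, then step~$i$ is \emph{contested}: we set~$\xi_k(i):=\eta_i$ for the leader, and~$\xi_k(i):=-\eta_i$ for all other~$k$.
Otherwise step~$i$ is \emph{common}, and~$\xi_k(i):=\zeta_i$ for all~$k$.

The differences~$Z_k(i)-Z_l(i)$ are even integers that change only in contested steps.
They are therefore measurable with respect to~$\cG_i:=\sigma(\eta_0, \ldots, \eta_{i-1})$, and so is the type of step~$i$. By induction,
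\begin{equation}\label{eq:invariant}
g_i<g_i^*+2, \quad\text{and the values of the non-leaders differ by at most~$2$.}
\end{equation}
Indeed, a contested step moves the leader by~$2\eta_i$ relative to the others.
If~$g_i \ge 2$ or~$\eta_i=1$, then its value remains maximal, so~$g_{i+1}=g_i+2\eta_i$ and the multiset of non-leading values is merely translated.
If~$g_i=0$ and~$\eta_i=-1$, then all~$a$ values are within~$2$ of each other, both before and after the step.

Let~$\tZ$ be the process obtained by replacing every~$\zeta_i$ with zero, and let~$H:=\max_k\tZ_k(m)$.
Then~$\tZ(i)$ is $\cG_i$-measurable, it has the same differences as~$Z(i)$, and by~\eqref{eq:Z}
\begin{equation}\label{eq:split}
\theta\oZ(m)=\theta H+\sum_{i \text{ common}}\theta_{i+1}\zeta_i .
\end{equation}
Let~$N$ be the number of contested steps, and let~$V:=\sum_{i \text{ contested}}\theta_{i+1}^2 \le \theta_0^2N$.

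\emph{The potential.}
Set~$\Psi_i:=\sum_k\exp(\theta_i\tZ_k(i))$. At step~$i$ write~$u_k:=\theta_i(\max_j\tZ_j(i)-\tZ_k(i))$, which is~$O(1)$ by~\eqref{eq:invariant}.
Then~$\theta_{i+1}\bigl(\tZ_k(i)+\frac Ln\max_j\tZ_j(i)\bigr)=\theta_i\max_j\tZ_j(i)-u_k/r$.
So, before the noise is added, the potential is multiplied by
\begin{equation}\label{eq:gamma}
\gamma_i:=\frac{\sum_ke^{-u_k/r}}{\sum_ke^{-u_k}}=1+\frac Ln \cdot \frac{\sum_ku_ke^{-u_k}}{\sum_ke^{-u_k}}+O(n^{-2}),
\end{equation}
in analogy with~\eqref{eq:toy}. Note that~$\gamma_i \ge 1$ and~$\Gamma:=\prod_{i<m}\gamma_i=O(1)$.
In a contested step the noise then multiplies the potential by a $\cG_i$-measurable convex combination of~$e^{\theta_{i+1}\eta_i}$ and~$e^{-\theta_{i+1}\eta_i}$.
This has the form~$(1+b_i\eta_i)\cosh\theta_{i+1}$, where~$b_i$ is $\cG_i$-measurable and~$|b_i| \le \tanh\theta_{i+1} \le \theta_0$.
Put~$b_i:=0$ for common steps. Since~$\sum_i\theta_i^4=o(1)$, we obtain
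\begin{equation}\label{eq:product}
\Psi_m=a\,\Gamma\Lambda\,e^{V/2+o(1)}, \qquad\text{where } \Lambda:=\prod_{i<m}(1+b_i\eta_i).
\end{equation}
As~$\Lambda>0$ and~$\E\Lambda=1$, we can define a probability measure by~$\mathrm d\QQ:=\Lambda\dd\Pr$. It satisfies~$\E_\QQ(\eta_i \mid \cG_i)=b_i$.

\emph{Contested steps are rare under~$\QQ$.}
Let~$f_i:=\cosh(2\theta_0g_i)$, which is~$O(1)$ by~\eqref{eq:invariant} and does not change in common steps.
In a contested step with~$g_i \ge 2$ we have
\[
\E_\QQ(f_{i+1} \mid \cG_i) \ge f_i\bigl(\cosh(4\theta_0)-\theta_0\sinh(4\theta_0)\bigr) \ge f_i+3\theta_0^2 .
\]
If~$g_i=0$, then likewise~$\E_\QQ(f_{i+1} \mid \cG_i) \ge 1+\frac12(1-\theta_0)(\cosh(4\theta_0)-1) \ge f_i+3\theta_0^2$.
Summing over~$i$ gives~$\theta_0^2\E_\QQ N=O(1)$.
Consequently~$\E_\QQ\log\Lambda \le \E_\QQ\sum_ib_i\eta_i=\E_\QQ\sum_ib_i^2=O(1)$.
The negative part of~$\log\Lambda$ has $\QQ$-expectation at most~$\max_{u>0}(-u\log u)=1/e$, so~$\E_\QQ|\log\Lambda|=O(1)$.
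Since~$e^{\theta H} \le \Psi_m \le ae^{\theta H}$, equation~\eqref{eq:product} now shows that~$\E_\QQ|\theta H|=O(1)$.
By Markov's inequality there is~$C=O(1)$ such that the $\cG_m$-measurable event
\[
\cA:=\{\theta_0^2N \le C \text{ and } |\theta H| \le C\}
\]
satisfies~$\QQ(\cA) \ge 1-\eps$.

\emph{Conclusion.}
Suppose that~$\cA$ holds. Then~$N \le C\nu^2n/z^2 \le \eps m/2$, as~$z$ is large. This has two consequences.
First, at least~$(1-2\eps)m$ of the steps~$i<(1-\eps)m$ are common.
In each of them all non-leaders have~$u_k=1+h+o(1)$ by~\eqref{eq:invariant},
so~$\gamma_i=1+(h+o(1))L/n$ by~\eqref{eq:gamma} and the equality case of Lemma~\ref{lem:soft}.
Second, some step~$i \ge (1-\eps)m$ is common. The target is constant from then on, so~$g_m \ge K/\theta$ and hence~$\Psi_m \le (1+\eps)e^{\theta H}$.
Thus~\eqref{eq:product} gives
\begin{equation}\label{eq:gain}
e^{\theta H-V/2} \ge \frac{a\Lambda}{1+\eps}\,e^{(1-2\eps)hLT+o(1)} \qquad\text{on~$\cA$.}
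\end{equation}
Let~$x:=\nu z\sqrt n$ and~$x':=x/(1-Lx/n)$, so that~$\theta x'=z^2+o(1)$.
Given~$\cG_m$, the sum in~\eqref{eq:split} has independent centred terms of size at most~$\theta_0=o(1)$, and variance~$z^2-V+o(1)$.
By the Berry--Esseen theorem, uniformly on~$\cA$,
\[
\Pr\bigl(\oZ(m) \ge x' \bigm| \cG_m\bigr)=\oPhi\Bigl(\frac{z^2-\theta H}{\sqrt{z^2-V}}\Bigr)+o(1)
=\oPhi\Bigl(z-\frac{\theta H-V/2}{z}+O(z^{-3})\Bigr)+o(1).
\]
As~$z \to \infty$ we have~$\oPhi(z-u/z)/\oPhi(z) \to e^u$ uniformly for bounded~$u$,
so this probability is at least~$(1-\eps)e^{\theta H-V/2}\,\oPhi(z)$.
Using Lemma~\ref{lem:reduction}, inequality~\eqref{eq:gain} and~$\E(\Lambda\mathbf 1_{\cA})=\QQ(\cA)$, we arrive at
\[
P_n(a,x) \ge \frac{(1-\eps)^2}{1+\eps}\,ae^{(1-2\eps)hLT+o(1)}\,\oPhi(z).
\]
Since~$\eps$ can be taken arbitrarily small, the proof is complete.
\end{proof}

\subsubsection{Many variables: a relay of groups}
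In our second example the variables are split into groups, each of which is responsible for making~$\oM$ large at one particular time.
We use Kolmogorov's converse to the exponential inequality, see~\cite[Lemma~8.1]{LT}.
\begin{lemma}[Kolmogorov]\label{lem:kolmogorov}
For every~$\eps>0$ there is~$c>0$ with the following property.
If~$S$ is a sum of independent centred random variables bounded by~$b$ in absolute value, and~$\sigma^2=\E S^2$,
then~$\Pr(S \ge u\sigma) \ge e^{-(1+\eps)u^2/2}$ whenever~$1/c \le u \le c\sigma/b$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}(b)]
Let~$\chi:=\log(a/p)$. Passing to subsequences, we may assume that~$(\log a)/\chi \to \ell$ and~$\log(1/p)/\chi \to q$, where~$\ell+q=1$.
By Lemma~\ref{lem:G} we have~$G(\log a,\log(1/p)) \sim \sqrt\chi\,G(\ell,q)$.
Fix~$0<G^-<G(\ell,q)$. Since~$\sqrt{n\chi}=o(n)$, by Lemma~\ref{lem:reduction} it suffices to choose the noise so that, for large~$n$,
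\begin{equation}\label{eq:goal}
\Pr\bigl(\oZ(m) \ge G^-\sqrt{2n\chi}\bigr)>p .
\end{equation}
Let~$\zeta=(\zeta_i)_{i<m}$ be independent uniform signs.
If~$\ell=0$, take~$\xi_k(i):=\zeta_i$ for all~$k$. Then~$\oZ(m)=\sum_ir^{m-1-i}\zeta_i$ has variance~$(1+o(1))\nu^2n$,
and~\eqref{eq:goal} follows from Lemma~\ref{lem:kolmogorov} because~$G^-<G(0,1)=\nu$. So assume that~$\ell>0$.

\emph{The process.}
The integral~$\int_0^s\sqrt{w+v}$ is uniformly continuous in~$(s,w,v)$ on~$[0,T] \times \cW(1) \times \cW(1)$, with the $L^1$-metric on~$\cW(1)$.
By~\eqref{eq:G} we can therefore fix~$\eps>0$, times~$0<s_1<\cdots<s_J<T$, and continuous functions~$w \ge 0$ and~$v_1, \ldots, v_J>0$ on~$[0,T]$ with the following properties.
We have~$\int v_j<\ell$ for all~$j$; we have~$\int w<q$ if~$q>0$, and~$w \equiv 0$ if~$q=0$; and
\begin{equation}\label{eq:approx}
\sum_{j}(G_j-\eps)\mu(I_j)>G^-, \qquad\text{where } G_j:=\int_0^{s_j}\sqrt{w+v_j},
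\end{equation}
with~$I_j:=[s_j,s_{j+1})$ for~$j<J$ and~$I_J:=[s_J,T]$.

Put~$\rho_j:=\sqrt{w/(w+v_j)}$ and~$m_j:=\floor{s_jn}$.
Choose~$J$ disjoint groups of~$\floor{(a-1)/J}=e^{(\ell+o(1))\chi}$ indices.
For~$k$ in group~$j$ and~$i<m_j$, let~$\xi_k(i)$ be a sign with~$\E(\xi_k(i) \mid \zeta)=\rho_j(i/n)\zeta_i$,
all these signs being conditionally independent given~$\zeta$. All other~$\xi_k(i)$ are zero.
The vectors~$\xi(i)$ are then independent and centred. At least one index belongs to no group, so~$\oM(i) \ge 0$ for all~$i$.

\emph{The shared deviation.}
Let~$\cA$ be the event that
\[
\sum_{i<m_j}\rho_j(i/n)\zeta_i \ge \Bigl(\int_0^{s_j}\rho_j\sqrt w-\eps\Bigr)\sqrt{2n\chi} \qquad\text{for all } 1 \le j \le J.
\]
We claim that~$\Pr(\cA) \ge 2p$ for large~$n$. If~$q=0$, then~$\cA$ always holds.
Otherwise let~$\QQ$ be the law under which the~$\zeta_i$ are independent signs with means~$b_i:=\sqrt{2\chi w(i/n)/n}=o(1)$.
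Under~$\QQ$ the $j$th sum has mean~$(\int_0^{s_j}\rho_j\sqrt w+o(1))\sqrt{2n\chi}$ and variance~$O(n)$,
while~$\log(\mathrm d\QQ/\mathrm d\Pr)=\sum_i\log(1+b_i\zeta_i)$ has mean~$(\int w+o(1))\chi$ and variance~$O(\chi)$.
Since~$\chi \to \infty$, Chebyshev's inequality shows that, with $\QQ$-probability~$1-o(1)$,
the event~$\cA$ holds and~$\log(\mathrm d\QQ/\mathrm d\Pr) \le (\int w+o(1))\chi$.
Hence~$\Pr(\cA) \ge \exp(-(\int w+o(1))\chi) \ge 2p$, using~$\int w<q$.

\emph{The individual deviations.}
Condition on any~$\zeta$ for which~$\cA$ holds. For~$k$ in group~$j$ the sums~$M_k(m_j)$ are now independent.
Each has independent terms, mean~$\sum_{i<m_j}\rho_j(i/n)\zeta_i$, and variance~$(1+o(1))n\int_0^{s_j}(1-\rho_j^2)$.
Let~$c_j:=\int_0^{s_j}v_j/\sqrt{w+v_j}>0$. Then
\[
c_j+\int_0^{s_j}\rho_j\sqrt w=G_j \qquad\text{and}\qquad c_j^2 \le \int_0^Tv_j \cdot \int_0^{s_j}(1-\rho_j^2),
\]
the latter by the Cauchy--Schwarz inequality.
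By Lemma~\ref{lem:kolmogorov}, which applies since~$1 \ll \chi \ll n$,
each~$M_k(m_j)$ exceeds its mean by~$c_j\sqrt{2n\chi}$ or more with probability at least~$\exp(-(\int v_j+o(1))\chi)$.
As~$\int v_j<\ell$, with probability~$1-o(1)$ (uniformly in~$\zeta$) this happens for some member of every group.

Group~$j$ receives no noise from step~$m_j$ on.
So with probability at least~$(2-o(1))p>p$ we have~$\oM(i) \ge (G_j-\eps)\sqrt{2n\chi}$ for all~$j$ and all~$m_j \le i \le m$.
In~\eqref{eq:Zsolved} the total weight of the indices with~$i/n \in I_j$ tends to~$\mu(I_j)$, and the remaining terms are non-negative.
Thus~\eqref{eq:approx} implies~\eqref{eq:goal}.
\end{proof}

\section{Concluding remarks}\label{sec:final}
Theorem~\ref{thm:general} shows that the strategy of~\cite{Warnke}, which is to isolate the martingale part and then apply Gronwall's inequality,
loses nothing to first order in the worst case, provided that the error is kept in the integrated form~\eqref{eq:gronwall}.
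The departure from the linear case arises because different variables may attain the maximum in that integral at different times.

Some questions remain. We have not closed the factor~$4$ in Theorem~\ref{thm:fixed},
and Theorem~\ref{thm:general}(b) does not cover~$\log(a/p)=\Theta(n)$, where the drift uses up a constant part of the permitted step size.
Finally, for~$a \ge 2$ the drift in our examples is not differentiable along the trajectory.
This is allowed by the hypotheses of the method, but our lower bounds do not apply to systems that are assumed to be smoother.
It would be interesting to know how much smoothness is needed before the linear case becomes the worst one.

\small
\normalsize

\appendix
\section{Appendix: two elementary calculations}\label{sec:apx}
\begin{proof}[Proof of Lemma~\ref{lem:soft}]
The function~$(u-h)e^{-u}$ attains its maximum~$e^{-1-h}$ at~$u=1+h$, and equals~$-h$ at~$u=0$.
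Hence~$\sum_k(u_k-h)e^{-u_k} \le -h+(a-1)e^{-1-h}=0$, with equality in the stated case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
Monotonicity and homogeneity follow directly from~\eqref{eq:G}.
Given~$w \in \cW(q+q')$ and~$v \in \cW(\ell+\ell')$, split them proportionally as~$w=w_1+w_2$ and~$v=v_1+v_2$,
with~$w_1 \in \cW(q)$, $w_2 \in \cW(q')$, $v_1 \in \cW(\ell)$ and~$v_2 \in \cW(\ell')$.
Subadditivity of the square root and the Cauchy--Schwarz inequality give
\[
\int_0^s\sqrt{w+v} \le G_{w_1,\ell}(s)+\sqrt{s(\ell'+q')} .
\]
The first inequality of the lemma follows, since~$\int\sqrt s \dd\mu(s)=\kappa$.
Similarly~$G_{0,\ell}(s)=\sqrt{s\ell}$, so~$G(\ell,0)=\kappa\sqrt\ell$.
By Fubini's theorem~$\int G_{w,0} \dd\mu=\int_0^T\omega\sqrt w$, whose maximum over~$\cW(q)$ is~$\nu\sqrt q$, attained at~$w=q\omega^2/\nu^2$.

For the last assertion take~$w:=\omega^2/\nu^2$.
For~$s \ge \sqrt\ell$, let~$v$ equal~$\sqrt\ell$ on~$[s-\sqrt\ell,s]$ and vanish elsewhere. As~$\ell \to 0$, uniformly in such~$s$,
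\[
G_{w,\ell}(s)-G_{w,0}(s) \ge \int_{s-\sqrt\ell}^s\Bigl(\sqrt{w+\sqrt\ell}-\sqrt w\Bigr)=(1+o(1))\frac{\nu\ell}{2\omega(s)} .
\]
For smaller~$s$ the difference is non-negative. Integrating against~$\mu$, and using~$\int\omega^{-1} \dd\mu=1+LT$, completes the proof.
\end{proof}

\end{document}
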